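# How Far Can Stochastic Online Scheduling Be Improved?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nonpreemptive stochastic online scheduling on identical parallel machines to minimize the expected total weighted completion time. The best known competitive ratios are linear in an upper bound $\Delta$ on the squared coefficients of variation. We determine the optimal order of growth when $\Delta$ is known and the number of machines is unrestricted. For deterministic list policies, whose job order depends only on release dates, weights, and expected processing times, it is $\Theta(\Delta^{3/5})$. For randomized list policies it is $\Theta(\Delta^{1/2})$, and no online policy does better, even if it sees entire distributions. For a single machine we prove a lower bound that tends to 2 as $\Delta\to\infty$. Hence the randomized policy of Schulz (2008) has the best possible distribution-independent ratio in that case.

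## 1 Introduction

A set $N=\{1,\dots,n\}$ of jobs is to be processed without preemption on $m$ identical machines. Job $j$ has a weight $w_j>0$, a release date $r_j\ge0$, and a random processing time $P_j\ge 0$ with mean $\mu_j>0$. Processing times are independent and satisfy $\mathrm{Var}[P_j]\le\Delta\mu_j^2$, where $\Delta\ge1$. We write $D=1+\Delta$, so that $E[P_j^2]\le D\mu_j^2$. Policies are nonanticipative; in particular, the start time $S_j$ of a job is independent of $P_j$. The goal is to minimize $E[\sum_j w_jC_j]$, where $C_j=S_j+P_j$.

In the online model of Chou et al. (2006) and Megow, Uetz, and Vredeveld (2006), a policy learns of a job at its release date. It is $c$-competitive if, on every instance, its expected cost is at most $c$ times the expected cost OPT of an optimal off-line policy. The latter knows all jobs and distributions from the outset, but not the realizations. Instances are fixed in advance, and we allow policies to know $m$ and $\Delta$.

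The best guarantees known to us are due to Schulz (2008). His randomized policy RSOS is $(2+\Delta)$-competitive, and his deterministic policy DSOS is $\max\{2.618,\,2.309+1.309\Delta\}$-competitive. Both derive priorities from a virtual single-machine schedule of the expected processing times. We call a policy a *list policy* if the order in which it starts the jobs is determined by the numbers $r_j,w_j,\mu_j$ and, if it is randomized, by its coin flips. The start times may depend on anything the policy observes. DSOS is a deterministic list policy.

More is known without release dates. Von Aspern, Schulz, and Vairo (2026) proved that the WSEPT rule, which orders jobs by nonincreasing $w_j/\mu_j$, has a guarantee of $O(\sqrt\Delta)$. This matches an example of Cheung et al. (2014). There are also lower bounds of $\Omega(\Delta)$ for fixed-assignment policies (Skutella, Sviridenko, and Uetz 2016) and $\Omega(\Delta^{1/4})$ for index policies (Eberle et al. 2019).

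For unrestricted online policies, the lower bounds we are aware of are constants inherited from deterministic scheduling. On one machine they are 2 for deterministic algorithms (Hoogeveen and Vestjens 1996) and $e/(e-1)$ for randomized ones (Stougie and Vestjens 2002). Jäger (2023) showed that RSOS is 2-competitive on one machine for every $\Delta$. He left open whether an online policy can have a constant ratio on identical machines.

We answer this question in the negative and give tight bounds; see Table 1. In particular, the square-root guarantee of WSEPT extends to the online problem, but no deterministic list policy attains it there. Within the class of list policies, randomization gains a factor of order $\Delta^{1/10}$.

**Table 1.** Competitive ratios. The lower bounds in the first two rows require $m$ to be large in terms of $\Delta$.

| Model | Earlier upper bound | New lower bound | New upper bound |
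|---|---|---|---|
| deterministic list policies | $2.309+1.309\Delta$ | $D^{3/5}/31$, for $D\ge10^6$ | $15\,D^{3/5}$ |
| all online policies | $2+\Delta$ | $D^{1/2}/33$ | $650\,D^{1/2}$ |
| all online policies, $m=1$ | $2$, for all $\Delta$ | $2-3/\sqrt D$ | – |

We have not optimized the constants, and the new algorithms improve on RSOS and DSOS only for large $\Delta$. Unlike those policies, they use the value of $\Delta$.

## 2 Lower Bounds

Like the off-line examples cited above, our instances use jobs that usually have length zero and occasionally block a machine. Here they come in two batches. The first batch forces any competitive policy to lose some machines for a long time. The second batch needs almost all machines.

Let $D\ge3$ and $L\ge D$, and put $\delta=D^2/(72L^2)$. The *first batch* consists of $n_0=\lceil mD/3\rceil$ jobs of weight 1 released at time 0. Each has length $D/2$ with probability $2/D$, length $L$ with probability $q=D/(2L^2)$, and length 0 otherwise. The mean lies in $[1,3/2]$ and the second moment is $D$, so these jobs are admissible. Asymptotic statements below refer to $m\to\infty$ with $D$, $L$, and $c$ fixed.

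**Lemma 1.** *Run a $c$-competitive online policy on the first batch. Let $\mathcal E$ be the event that at least $3\delta m$ jobs of length $L$ are started before time $4c$. If $m$ is sufficiently large, then $\Pr[\mathcal E]\ge1/5$.*

*Proof.* The expected number of jobs of positive length is at most $5m/6+1$. With probability $1-e^{-\Omega(m)}$ there are fewer than $m$ of them, and then list scheduling starts every job at time 0. It never starts a job after time $n_0L$. Hence $\mathrm{OPT}\le2n_0$ for large $m$. By Markov's inequality, the online policy starts at least $n_0/2$ jobs in expectation before time $4c$.

Let $Z$ count the jobs of length $L$ started before $4c$, and let $Z'\ge Z$ count all jobs of length $L$. Nonanticipativity gives $E[Z]\ge qn_0/2$. Since $E|Z'-qn_0|\le\sqrt{qn_0}$,
$$\frac{qn_0}{2}\le E[Z]\le \frac{qn_0}{4}+qn_0\Pr\Big[Z\ge \frac{qn_0}4\Big]+\sqrt{qn_0}\,.$$
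The claim follows because $qn_0/4\ge3\delta m$. □

A *second batch* consists of $n'=O(m)$ jobs of bounded length, released at time $4c$, with a common weight $\omega$ and a common mean of at most $c$. The expected number of its jobs that have positive length will be $(1-\delta)m+O(1)$. An online policy cannot react to this batch before time $4c$, so Lemma 1 remains valid.

An off-line policy can wait until time $4c$ and process the second batch first. With probability $1-e^{-\Omega(m)}$ all its jobs then start at $4c$, so their expected completion times are at most $5c+o(1)$. If $m$ and then $\omega$ are chosen large enough, we obtain $\mathrm{OPT}\le6c\,\omega n'$. Therefore a $c$-competitive policy satisfies
$$\frac1{n'}\sum_{j\text{ in second batch}}E[C_j]\le6c^2. \tag{1}$$

**Theorem 2.** *If $m$ is sufficiently large in terms of $\Delta$, no online policy is $(\sqrt D/33)$-competitive. This includes randomized policies that learn the distribution of each job at its release.*

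*Proof.* Suppose that a policy is $c$-competitive for $c=\sqrt D/33$. Then $c\ge1$, so $D\ge 3$ and $4c<D$. Take $L=D$, which gives $\delta=1/72$. The second batch has $n'=\lceil(1-\delta)mD\rceil$ jobs, each of length $D$ with probability $1/D$ and of length 0 otherwise.

Jobs of length $D$ that start before time $D$ occupy distinct machines. On $\mathcal E$, at most $(1-3\delta)m$ of them belong to the second batch. The event $\mathcal E$ is decided before this batch arrives. By nonanticipativity, the expected number of second-batch jobs started before time $D$, given $\mathcal E$, is thus at most $(1-3\delta)mD\le(1-2\delta)n'$. Now (1) yields $6c^2\ge\frac15\cdot2\delta D=D/180$. This contradicts $c^2=D/1089$. □

If the adversary knows the order of the second batch, it can make the first half of that batch block the remaining machines.

**Theorem 3.** *Let $D\ge10^6$. If $m$ is sufficiently large in terms of $\Delta$, no deterministic online list policy is $(D^{3/5}/31)$-competitive.*

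*Proof.* Suppose that such a policy is $c$-competitive for $c=D^{3/5}/31$. Take $L=72c^2$. Then $L\ge D$, $L/c=72c\le D$, and
$$\delta D=\frac{D^3}{72^3c^4}=\frac{31^5}{72^3}\,c>72c=\frac Lc\,.$$
The second batch has $n_1+n_2$ jobs of mean $c$, where
$$n_1=\lceil(1-2\delta)mL/c\rceil,\qquad n_2=\lceil\delta mD\rceil .$$
For large $m$ we have $n_2>n_1$.

All release dates, weights, and means are now fixed, and so is the order of the policy. Give each of the first $n_1$ second-batch jobs in this order length $L$ with probability $c/L$. Give each of the last $n_2$ jobs length $cD$ with probability $1/D$. In the remaining cases the length is 0. Both distributions are admissible, and the expected number of positive lengths is $(1-\delta)m+O(1)$.

With probability $1-o(1)$, more than $(1-3\delta)m$ of the first $n_1$ jobs have length $L$. With probability at least $1/6$, this event and $\mathcal E$ both occur. In that case none of the last $n_2$ jobs starts before time $L$, since otherwise more than $m$ jobs of length $L$ would have been started before time $L$. Hence the left-hand side of (1) exceeds $\frac16\cdot\frac12\cdot L=6c^2$, a contradiction. □

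The proof uses only the order within the second batch. It therefore also applies to every online policy, however adaptive, that starts jobs with equal $r_j$, $w_j$, and $\mu_j$ in the order of their labels.

On a single machine, the same kind of job leads to a sharp constant.

**Theorem 4.** *For $m=1$, every randomized online policy has competitive ratio at least $2-3/\sqrt D$. Hence the ratio 2 of RSOS is the best possible one that holds for all $\Delta$.*

*Proof.* Release $n=\lfloor\sqrt D\rfloor$ jobs of weight 1 at time 0, each of length $D$ with probability $1/D$ and of length 0 otherwise. Then $\mathrm{OPT}\le n(n+1)/2$. Put $\gamma=1-n/D\le(1-1/D)^n$.

Consider a $c$-competitive policy. For fixed coin flips, let $t_1\le\dots\le t_n$ be its start times when all lengths turn out to be 0. Let $\nu(t)$ be the expected number of indices $i$ with $t_i<t$. The $i$th job starts at $t_i$ if its predecessors all have length 0. In any case, its start time is at least their total length. So the expected cost is at least $n(n+1)/2+\gamma\sum_iE[t_i]$, and
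$$\gamma\int_0^n(n-\nu(t))\,dt\le(c-1)\frac{n(n+1)}2. \tag{2}$$

Now add a deterministic job released at a time $t\in(0,n]$. Letting its weight tend to infinity and its length to zero shows that its expected waiting time is, in the limit, at most $(c-1)t$. With probability at least $\gamma\nu(t)/D$, a job of length $D$ has been started before $t$. The new job then waits at least $D-t\ge\gamma D$. Thus $\gamma^2\nu(t)\le(c-1)t$, and the left-hand side of (2) is at least $\gamma^2n^2-(c-1)n^2/2$. It follows that
$$c-1\ge\gamma^2\frac{2n}{2n+1}\ge1-\frac{2n}D-\frac1{2n+1}\ge1-\frac3{\sqrt D}\,.\qquad\square$$

## 3 Valid Inequalities and a Virtual Schedule

We now prepare the matching upper bounds. Number the jobs so that $w_1/\mu_1\ge\dots\ge w_n/\mu_n$, breaking ties by order of arrival, and let $[h]=\{1,\dots,h\}$. We write $w(J)$ and $\mu(J)$ for sums over a set $J$. Let $S_j^*$ and $C_j^*$ refer to an optimal off-line policy, and put
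$$\Lambda(J)=\sum_{j\in J}\mu_jE[C_j^*]\ \ge\ \sum_{j\in J}\mu_j(r_j+\mu_j).$$
The usual summation by parts shows, for any numbers $z_j$, that
$$\sum_{j\le h}\mu_jz_j\le c\,\Lambda([h])\ \text{ for all }h\quad\Longrightarrow\quad\sum_{j\in N}w_jz_j\le c\cdot\mathrm{OPT}. \tag{3}$$
Möhring, Schulz, and Uetz (1999) proved that $\Lambda(J)\ge\frac1{2m}\mu(J)^2-\frac{\Delta-1}2\sum_{j\in J}\mu_j^2$. As $\Delta\ge1$, this implies
$$\mu(J)^2\le mD\,\Lambda(J). \tag{4}$$

For $y>0$, define the *load* of $J$ and its number of *long jobs* by
$$\ell_J(y)=\sum_{j\in J}\min\{P_j/y,1\},\qquad b_J(y)=|\{j\in J:P_j>y\}| .$$
The next lemma is an integral form of the inequalities of von Aspern, Schulz, and Vairo (2026, Theorem 4). We include a proof.

**Lemma 5.** *For every $J\subseteq N$, we have $E\int_0^\infty y\,(\ell_J(y)-m)^+\,dy\le\Lambda(J)$.*

*Proof.* Fix a realization. Let $J_i$ be the jobs of $J$ that the optimal policy puts on machine $i$, and let $T_i$ be their total length. Then
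$$y(\ell_J(y)-m)^+\le\sum_{i=1}^m\Big(\sum_{j\in J_i}\min\{P_j,y\}-\min\{T_i,y\}\Big),$$
because each summand is nonnegative and $\min\{T_i,y\}\le y$. The $i$th summand equals $(T_i-y)^+-\sum_{j\in J_i}(P_j-y)^+$. Its integral is $\frac12(T_i^2-\sum_{j\in J_i}P_j^2)\le\sum_{j\in J_i}P_jS_j^*$. Take expectations and use the independence of $P_j$ and $S_j^*$. □

**Lemma 6.** *Let $J$ and $B$ be fixed disjoint sets of jobs, and let $K>0$. Fix an order of $J$, and let $J(j)$ be the set of predecessors of $j$. Then*
$$\sum_{j\in J}\mu_j\int_0^\infty\Pr\big[b_B(y)+\ell_{J(j)}(y)\ge m\big]\,dy\le K\sum_{j\in J}\mu_j^2+\Big(1+\frac DK\Big)\Big(\Lambda(J)+\frac12\sum_{k\in B}E[P_k^2]\Big).$$

*Proof.* The ranges $y\le K\mu_j$ account for the first term. By the Cauchy–Schwarz inequality,
$$\mu_j^2\le E\Big[\frac{P_j}{P_j+y}\Big]\,E[P_j(P_j+y)]\le\frac{E[\min\{P_j,y\}]}{y}\,(D\mu_j^2+y\mu_j).$$
For $y\ge K\mu_j$ this gives $\mu_j\le(1+D/K)\,E[\min\{P_j,y\}]$.

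Let $\chi_j(y)$ be the indicator of the event in the statement. It is independent of $P_j$. So the ranges $y\ge K\mu_j$ contribute at most
$$\Big(1+\frac DK\Big)\,E\int_0^\infty\sum_{j\in J}\min\{P_j,y\}\,\chi_j(y)\,dy .$$
The jobs with $\chi_j(y)=1$, if any, form a final segment of $J$ whose complement has load at least $m-b_B(y)$. Hence the integrand is at most $y(\ell_J(y)-m)^++y\,b_B(y)$. Now apply Lemma 5 and $\int_0^\infty y\,b_B(y)\,dy=\frac12\sum_{k\in B}P_k^2$. □

The virtual machine of Schulz (2008) limits the rate at which expected work reaches the real machines. We raise this rate by a factor $\beta\ge1$, and we also limit second moments.

A job is *pending* from its release until it is *cleared*. At any time $t$, after the jobs released at $t$ have been taken in, we consider the pending job $j$ of smallest index. Let $A$ consist of $j$ and all jobs cleared so far. We clear $j$ if
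$$\mu(A)\le\beta mt\qquad\text{and}\qquad D\sum_{k\in A}\mu_k^2\le\beta^2mt^2, \tag{5}$$
and we repeat this step at time $t$ as long as possible. The procedure works online and does not depend on realizations. Let $e_j$ be the time at which $j$ is cleared, let $\prec$ be the order of clearing, and let $G(t)=\{k:e_k<t\}$.

**Lemma 7.**

*(a) For all $t\ge 0$, we have $\mu(G(t))\le\beta mt$ and $\sum_{k\in G(t)}E[P_k^2]\le\beta^2mt^2$.*

*(b) If $k\prec j$ and $r_j\le e_k$, then $k<j$.*

*(c) We have $\sum_jw_j(e_j-r_j)\le(2D/\beta)\,\mathrm{OPT}$.*

*Proof.* Parts (a) and (b) follow from the construction. For (c), put
$$d_j=\frac1\beta\bigg(\frac{\mu([j])}m+\Big(\frac Dm\sum_{k\le j}\mu_k^2\Big)^{1/2}\bigg).$$
While $j$ is pending, all cleared jobs lie in $G(r_j)\cup[j]$. This set satisfies (5) at time $r_j+d_j$, so $e_j\le r_j+d_j$. By (4) and $\sum_{k\le h}\mu_k^2\le\Lambda([h])$,
$$\sum_{j\le h}\mu_jd_j\le\mu([h])\,d_h\le(2D/\beta)\,\Lambda([h]).$$
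Apply (3). □

An *$h$-run* is a maximal set $R\subseteq[h]$ of jobs that are consecutive in the order $\prec$ on $N$. Its *origin* is $s=\min_{j\in R}r_j$. We claim that
$$\text{the jobs that precede $R$ are exactly those in $G(s)$.} \tag{6}$$
Indeed, the job $k$ immediately before $R$, if there is one, satisfies $k>h$. Hence $e_k<s$ by Lemma 7(b). Conversely, no job of $R$ is cleared before $s$.

Both of our algorithms feed the jobs into a single first-in-first-out queue. Whenever a machine is idle, it takes the first job from the queue. The jobs *ahead of* a job are all those that joined the queue before it, whether or not they have been started.

**Lemma 8.** *Suppose that a job joins the queue at time $t$, with the set $A$ ahead of it. Let $y>0$.*

*(a) If $\ell_A(y)<m$, the job starts by time $t+y$. In particular, it always starts by time $t+\sum_{k\in A}P_k/m$.*

*(b) Let $A'\subseteq A$ be an initial segment of the queue order with $\ell_{A'}(y)<m$, and let $B\subseteq A'$. If $b_B(y)+\ell_{A\setminus B}(y)<m$, the job starts by time $t+3y$.*

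*Proof.* As long as the job waits, all machines process jobs of $A$. In an interval of length $y$ these jobs supply at most $y\,\ell_A(y)$ units of work, which proves (a).

In (b), every job of $A'$ starts by time $t+y$, by (a). Hence only the long jobs of $B$ can run after time $t+2y$. So $A$ supplies at most $y\,(b_B(y)+\ell_{A\setminus B}(y))<my$ units of work during $[t+2y,t+3y]$. □

## 4 A Randomized Algorithm

In the proof of Theorem 3, the loss of a small fraction of the machines delays half of the second batch. To prevent this, our algorithm postpones a random sample of the cleared jobs, which makes up for the lost machines. We call it *RQ* (for Randomized Queue). It uses $\beta=\sqrt D$.

Let $W=w(N)$ and $x_j=\sum_{k\prec j}w_k$. The intervals $I_j=[x_j,x_j+w_j)$ partition $[0,W)$. For a set $J$ of jobs, let $w(J;x)$ be the length of the part of $\bigcup_{j\in J}I_j$ to the right of $x$. For a job $k$ and $x\ge x_k$, define
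$$M_k(x)=\max_{0\le s\le e_k}\ \frac{w(\{j:s\le r_j\le e_k\};\,x)}{w(\{i\preceq k:e_i\ge s\})}\,.$$
This function is continuous and nonincreasing, and $M_k(W)=0$. Independently for each job $k$, we draw a *position* $\xi_k\ge x_k$ with
$$\Pr[\xi_k>x]=\min\{1,M_k(x)\}^{3/2}\qquad\text{for }x\ge x_k .$$
When job $j$ is cleared, all jobs whose positions lie in $I_j$ join the queue, in order of position. This completes the description of RQ.

If $r_j>e_k$, then $M_k$ is constant on $I_j$. Together with Lemma 7(b), this shows that almost surely
$$\xi_k\in I_j\quad\Longrightarrow\quad k\preceq j,\quad r_j\le e_k,\quad k\le j. \tag{7}$$
The numerators in $M_k$ involve only $k$ and the jobs that are pending when $k$ is cleared, and these will be cleared in order of index. So the job $j$ with $\xi_k\in I_j$ and the offset $\xi_k-x_j$ can be drawn at time $e_k$. Thus RQ is an online list policy.

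We first show that little weight is postponed. The proof uses the covering argument behind the maximal inequality of Hardy and Littlewood.

**Lemma 9.** *For $0\le x<W$, we have $\sum_kw_k\Pr[\xi_k>x]\le4(W-x)$.*

*Proof.* The jobs with $x_k>x$ have total weight at most $W-x$. For $\lambda>0$, let $J_\lambda=\{k:x_k\le x,\ M_k(x)>\lambda\}$. Take the $\prec$-last job $k$ of $J_\lambda$ and a value $s$ that attains $M_k(x)$. The jobs $i\in J_\lambda$ with $e_i\ge s$ have total weight at most $\lambda^{-1}w(\{j:s\le r_j\le e_k\};x)$. Remove them and repeat. The resulting time intervals $[s,e_k]$ are disjoint, so $w(J_\lambda)\le(W-x)/\lambda$. Hence the jobs with $x_k\le x$ contribute
$$\int_0^1\tfrac32\lambda^{1/2}\,w(J_\lambda)\,d\lambda\le3(W-x).\qquad\square$$

For $x\in I_j$, imagine a *probe* of length zero that joins the queue at time $e_j$, behind exactly the jobs $k$ with $\xi_k\le x$. Let $F(x)$ be its start time, and let $f(x)=E[F(x)]$.

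**Lemma 10.** *Under RQ, $\sum_kw_kE[S_k]\le4\int_0^Wf(x)\,dx$.*

*Proof.* Consider the sorted vector of times at which the machines become free. A job of length $p$ that joins at time $t$ replaces the smallest entry $v$ by $\max\{v,t\}+p$. This map is monotone and never decreases the sorted vector. Hence $F$ is nondecreasing, and deleting a job never delays a probe.

Let $F_{-k}\le F$ be the function obtained by deleting $k$ from the queue. It is independent of $\xi_k$, and $S_k\le F_{-k}(\xi_k)$. Thus $E[S_k]\le E[f(\xi_k)]$.

Each set $\{x:f(x)>z\}$ is a final segment of $[0,W)$. By Lemma 9, $\sum_kw_k\Pr[f(\xi_k)>z]$ is at most four times its length. (If the segment contains its left endpoint, pass to a limit; for the whole interval the bound is trivial.) Integrate over $z\ge0$. □

The next lemma shows that enough jobs are postponed.

**Lemma 11.** *Fix all processing times and $y>0$. Call a job $j$ regular if $\ell_{[j]}(y)<m$ and $\ell_{G(r_j)}(y)<m/2$. With probabilities taken over the positions,*
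$$\sum_{j\text{ regular}}\int_{I_j}\Pr[F(x)>e_j+3y]\,dx\le12\sum_{j\in N}w_j\min\Big\{1,\frac{b_{G(r_j)}(y)}m\Big\}^{2/3}.$$

*Proof.* We omit the argument $y$. Let $h$ be the largest index with $\ell_{[h]}<m$. Every job $k$ ahead of a probe in $I_j$ satisfies $k\preceq j$. By Lemma 8(a), only regular jobs $j$ with $\ell_{\{k:k\preceq j\}}\ge m$ contribute to the sum. Let $Q$ be the set of these jobs, and assume $Q\ne\emptyset$.

Let $k^*$ be the $\prec$-first job with $\ell_{\{k:k\preceq k^*\}}\ge m/2$. Consider any $j\in Q$. Then $k^*\preceq j$. The set $G(r_j)$ is an initial segment of $\prec$ with load less than $m/2$, so it does not contain $k^*$. That is, $r_j\le e_{k^*}$. Let $R$ be the $h$-run that contains $j$, and let $s\le r_j$ be its origin. Since $k^*\notin G(s)$, (6) gives $k^*\in R$. Therefore $R$ is the same for all $j\in Q$. Put $b=b_{G(s)}$, and note that $b\le\ell_{G(s)}<m/2$.

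Now fix $j\in Q$ and $x\in I_j$. Let $u=w(Q;x)$ and $H=\{k:k^*\preceq k\preceq j\}$. Then $H\subseteq R$ and $\ell_H>m/2$. For $k\in H$, use the origin $s$ in the definition of $M_k(x)$. The set in the numerator contains $Q$, and by (6) the set in the denominator is contained in $R$. So $M_k(x)\ge u/w(R)$. Let $Y$ be the load of $\{k\in H:\xi_k>x\}$. It is a sum of independent random variables with values in $[0,1]$, and
$$E[Y]\ge\frac m2\Big(\frac u{w(R)}\Big)^{3/2},\qquad \mathrm{Var}[Y]\le E[Y].$$

Let $A$ be the set ahead of the probe at $x$. Let $A'$ consist of the jobs positioned to the left of the intervals of $R$. By (6), $A'\subseteq G(s)$, so $\ell_{A'}<m$. By (7), $A\setminus A'\subseteq[h]$. Hence $B=A\setminus[h]$ is contained in $A'$, and
$$b_B+\ell_{A\setminus B}\le b+\ell_{[h]}-Y<m+b-Y .$$
By Lemma 8(b), $F(x)>e_j+3y$ is possible only if $Y<b$.

If $b=0$, this cannot happen. If $b\ge1$, then $\Pr[Y<b]\le4b/E[Y]$. This bound is trivial for $E[Y]<2b$, and otherwise it follows from Chebyshev's inequality.

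As $x$ traverses the intervals of $Q$, the value $u$ traverses $(0,w(Q)]$ at unit speed. The sum in question is therefore at most
$$\int_0^\infty\min\Big\{1,\frac{8b}m\Big(\frac{w(R)}u\Big)^{3/2}\Big\}\,du=12\,w(R)\Big(\frac bm\Big)^{2/3}.$$
Finally, $b\le\min\{m,b_{G(r_i)}\}$ for every $i\in R$. □

**Theorem 12.** *For every $m$ and every given $\Delta\ge1$, the randomized online list policy RQ is $650\sqrt D$-competitive.*

*Proof.* We bound the probability by 1 for jobs that are not regular, apply Lemma 11, average over the processing times, and integrate over $y$. This gives
$$\frac13\sum_j\int_{I_j}(f(x)-e_j)\,dx\le\sum_jw_j\int_0^\infty\Big(\Pr[\ell_{[j]}(y)\ge m]+\Pr\big[\ell_{G(r_j)}(y)\ge\tfrac m2\big]+12\,E\Big[\min\big\{1,\tfrac1m b_{G(r_j)}(y)\big\}^{2/3}\Big]\Big)dy .$$

The second event requires $y\le\frac2m\sum_{k\in G(r_j)}P_k$. By Lemma 7(a), the second term thus integrates to at most $2\beta r_j$. The same lemma gives $E[b_{G(r_j)}(y)]\le m(\beta r_j/y)^2$. By Jensen's inequality, the third term integrates to at most
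$$12\int_0^\infty\min\{1,(\beta r_j/y)^{4/3}\}\,dy=48\beta r_j .$$

The first term integrates to $E[X_j]$, where $X_j$ is the largest zero of the function $g_j(y)=\sum_{k\le j}\min\{P_k,y\}-my$ on $[0,\infty)$. The function $g_{j-1}$ is concave, has integer slopes, and is negative beyond $X_{j-1}$. Its slope there is at most $-1$, so $X_j\le X_{j-1}+P_j$. Apply Lemma 6 with $J=[h]$ in order of index, $B=\emptyset$, and $K=\beta$. It yields $\sum_{j\le h}\mu_jE[X_{j-1}]\le3\beta\Lambda([h])$.

By (3), the right-hand side of the first display is at most
$$3\beta\,\mathrm{OPT}+\sum_jw_j(\mu_j+50\beta r_j)\le53\beta\,\mathrm{OPT}.$$
Lemma 7(c) gives $\sum_jw_je_j\le3\beta\,\mathrm{OPT}$. Hence $\int_0^Wf(x)\,dx\le162\beta\,\mathrm{OPT}$. By Lemma 10, the expected cost of RQ is at most $(648\beta+1)\,\mathrm{OPT}$. □

## 5 A Deterministic Algorithm

The bound of Theorem 3 is matched by a simpler policy, which we call *DQ* (for Deterministic Queue). It uses $\beta=D^{2/5}$, and every job joins the queue at the moment it is cleared.

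**Theorem 13.** *For every $m$ and every given $\Delta\ge1$, the deterministic online list policy DQ is $15D^{3/5}$-competitive.*

*Proof.* Put $K=D^{3/5}=D/\beta$. We claim that every $h$-run $R$ satisfies
$$\sum_{j\in R}\mu_jE[S_j-e_j]\le12K\Lambda(R). \tag{8}$$
Let $s$ be the origin of $R$. By (6), the set ahead of $j\in R$ is $G(s)\cup R(j)$, where $R(j)=\{k\in R:k\prec j\}$.

Suppose first that $\mu(R)\le Kms$. Lemmas 7(a) and 8(a) give $E[S_j-e_j]\le(\beta+K)s\le2Kr_j$, and (8) follows.

Otherwise, $ms^2\le\mu(R)s/K\le\Lambda(R)/K$. Lemma 8(b) with $A'=B=G(s)$ shows that
$$\tfrac13E[S_j-e_j]\le\int_0^\infty\Pr[\ell_{G(s)}(y)\ge m]\,dy+\int_0^\infty\Pr[b_{G(s)}(y)+\ell_{R(j)}(y)\ge m]\,dy .$$
The first integral is at most $\mu(G(s))/m\le\beta s\le Kr_j$. For the second we use Lemmas 6 and 7(a). Altogether,
$$\begin{aligned}\frac13\sum_{j\in R}\mu_jE[S_j-e_j]&\le K\sum_{j\in R}\mu_j(r_j+\mu_j)+(1+\beta)\Big(\Lambda(R)+\frac{\beta^2ms^2}2\Big)\\&\le\Big(K+(1+D^{2/5})\big(1+\tfrac12D^{1/5}\big)\Big)\Lambda(R)\ \le\ 4K\Lambda(R).\end{aligned}$$
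This proves (8).

The $h$-runs partition $[h]$, so (3) gives $\sum_jw_jE[S_j-e_j]\le12K\cdot\mathrm{OPT}$. By Lemma 7(c), $\sum_jw_j(e_j+\mu_j)\le(1+2K)\,\mathrm{OPT}$. Adding the two bounds completes the proof. □

## 6 Concluding Remarks

When the number of machines is unrestricted, the linear guarantees of RSOS and DSOS can be lowered to order $\Delta^{1/2}$, and no further. Expected processing times, the value of $\Delta$, and a random job order suffice for this. Entire distributions and adaptive reordering gain at most a constant factor in the worst-case ratio. If the order must be a deterministic function of release dates, weights, and means, as in DSOS, the best exponent is $3/5$.

Theorems 2 and 3 use many machines and two different weights, so they do not settle the cases of fixed $m\ge2$ or unit weights. Theorem 3 also does not cover all deterministic policies, since such a policy might use observed processing times in place of coin flips. On a single machine, Theorem 4 settles the distribution-independent randomized ratio, while the deterministic one remains between 2 and the ratio 2.618 of DSOS (Jäger 2023).

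## References

von Aspern, M., Schulz, A.S., Vairo, E.: Via a new LP relaxation: Stronger performance guarantees for WSEPT, and an LP-based proof of Kawaguchi & Kyan. arXiv:2611.30731 (2026)

Cheung, W.C., Fischer, F., Matuschke, J., Megow, N.: An $\Omega(\Delta^{1/2})$ gap example on the (W)SEPT policy. Unpublished note (2014)

Chou, M., Liu, H., Queyranne, M., Simchi-Levi, D.: On the asymptotic optimality of a simple on-line algorithm for the stochastic single-machine weighted completion time problem and its extensions. Operations Research 54, 464–474 (2006)

Eberle, F., Fischer, F., Matuschke, J., Megow, N.: On index policies for stochastic minsum scheduling. Operations Research Letters 47, 213–218 (2019)

Hoogeveen, J., Vestjens, A.: Optimal on-line algorithms for single-machine scheduling. In: IPCO 1996. LNCS, vol. 1084, pp. 404–414. Springer (1996)

Jäger, S.: An improved greedy algorithm for stochastic online scheduling on unrelated machines. Discrete Optimization 47 (2023); arXiv:2208.06815

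Megow, N., Uetz, M., Vredeveld, T.: Models and algorithms for stochastic online scheduling. Mathematics of Operations Research 31, 513–525 (2006)

Möhring, R., Schulz, A.S., Uetz, M.: Approximation in stochastic scheduling: The power of LP-based priority policies. Journal of the ACM 46, 924–942 (1999)

Schulz, A.S.: Stochastic online scheduling revisited. In: COCOA 2008. LNCS, vol. 5165, pp. 448–457. Springer (2008)

Skutella, M., Sviridenko, M., Uetz, M.: Unrelated machine scheduling with stochastic processing times. Mathematics of Operations Research 41, 851–864 (2016)

Stougie, L., Vestjens, A.: Randomized algorithms for on-line scheduling problems: How low can't you go? Operations Research Letters 30, 89–96 (2002)
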